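# Which Lesions Can a Heterogeneous Differential Inclusion Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heter-LBI (Han et al., 2025) separates spatially coherent lesions from scattered procedural bias along one regularization path. We ask which lesion shapes it can select without false positives when the design, the loss and the splitting parameter may all be chosen freely. The two parameters enter the loss only through their difference, so the dual variables obey a conservation law in which the data do not appear. This law rules out large smooth lesions. Once the Total Variation weight ρ exceeds an explicit constant (3 on the standard three-dimensional grid), the underlying differential inclusion makes a number of errors at least proportional to the surface area, for all data and at every stopping time. We then classify the convex shapes that are selectable at every scale and every weight. On the standard grid, they are exactly the polytopes whose facet normals lie in $\{0,\pm1\}^d$ and have at most four nonzero entries. In dimensions two and three, the largest selectable ball has radius of order ρ. Without variable splitting, the obstruction disappears.

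## 1 INTRODUCTION

Voxel-based prediction of Alzheimer's Disease draws on two kinds of features (Sun et al., 2017). Lesions form clusters and have positive coefficients. Procedural bias, an artifact of preprocessing, is scattered and has negative coefficients. Han et al. (2025) therefore write the coefficient vector as a difference $u-w$ of nonnegative vectors. They penalize both in $\ell_1$, add a Total Variation (TV) penalty on $u$, and generate a path by variable splitting. The differential inclusion is called Heter-ISS, and its discretization is called Heter-LBI.

The guarantee they seek is *path consistency*: the path reaches the true sign pattern before it selects anything false. Their Theorem 4.7 derives it from an irrepresentable condition, and their Remark 4.2 suggests meeting that condition with a large splitting parameter ν. The condition mixes the design with the support, and does not reveal which lesions it allows. Anatomical structures are curved, so it is natural to ask whether a ball, for example, can be selected at all.

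For a large ball and a moderate TV weight, it cannot, whatever the data. Each selected boundary edge injects one unit of dual flux into the healthy tissue. Splitting forces this flux to spread like an electrical current, and the bias variable limits how much each voxel can absorb. Along most slanted boundaries, the current then overloads some healthy edge or voxel. Only finitely many orientations escape at all weights.

The paper makes three contributions.

- **Methodologically**, we derive from path consistency a system of linear inequalities that depends only on the lesion and on ρ.
- **Theoretically**, we prove a lower bound on selection errors that holds for all data. It covers nonconvex lesions, the logistic loss and the discrete algorithm.
- **Geometrically**, we classify the convex shapes that are selectable at all scales and weights, in every dimension and for general lattice neighborhoods.

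## 2 RELATED WORKS

**Path Consistency of Differential Inclusions.** Osher et al. (2016) proved path consistency for the $\ell_1$ inverse scale space. Huang et al. (2016, 2020) added variable splitting. They showed that the resulting irrepresentable condition can be weaker than the criterion of Vaiter et al. (2013) for the generalized Lasso, and that it holds for large ν whenever the design has full column rank. The doubled design $(X,-X)$ of Han et al. (2025) never has full column rank. These works give sufficient conditions. In the negative direction, Su et al. (2017) showed that the Lasso path makes early false discoveries under Gaussian designs with linear sparsity. Our obstruction holds for every design and sample size. We know of no earlier necessary condition of this kind for a split inclusion.

**Geometry of Total Variation Recovery.** Sharpnack et al. (2012) studied exact edge selection in graph denoising. Chambolle et al. (2017) and De Castro et al. (2023) studied the stability of jump sets through dual certificates. Holler and Wirth (2022) proved exact reconstruction of rectilinear images by anisotropic TV. These results concern variational estimators with a given measurement operator. The effect found here differs from the known preference of anisotropic TV for axis-parallel edges: it admits diagonal facets, and it vanishes when the same penalty is used without splitting.

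## 3 METHODOLOGY

**Problem Setup.** The voxels form a finite box $V\subset\mathbb Z^d$, $d\ge2$. Fix distinct nonzero integer vectors $\pm e_1,\dots,\pm e_q$, where $e_1,\dots,e_d$ are the coordinate vectors. Write $x\sim x'$ if $x-x'$ is one of them. The *standard grid* has $q=d$. Functions on edges are antisymmetric, and
$$(Du)_{xx'}=u_x-u_{x'},\qquad (D^\top v)_x=\sum_{x'\sim x}v_{xx'}.$$

Let $\ell$ be any differentiable loss; it contains all the data. For $\rho,\nu>0$ and $\gamma=(\gamma^I,\gamma^D,\gamma^P)$, put
$$\tilde D(u,w)=(u,\rho Du,w),\qquad \ell_\nu=\ell(u-w)+\frac1{2\nu}\|\tilde D(u,w)-\gamma\|_2^2 .$$
Let $f(\gamma)=\|\gamma\|_1$ if $\gamma^I\ge0$ and $\gamma^P\ge0$, and $f(\gamma)=\infty$ otherwise. **Heter-ISS** is
$$0=\nabla_{u,w}\ell_\nu,\qquad \dot v=-\nabla_\gamma\ell_\nu,\qquad v\in\partial f(\gamma),\qquad v(0)=0, \tag{1}$$
with $v$ absolutely continuous and $u,w,\gamma$ right continuous and locally integrable. **Heter-LBI** starts from zero and iterates
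$$(u,w)_{k+1}=(u,w)_k-\kappa\alpha\nabla_{u,w}\ell_\nu,\quad z_{k+1}=z_k-\alpha\nabla_\gamma\ell_\nu,\quad \gamma_{k+1}=\kappa\,\mathrm{prox}_f(z_{k+1}). \tag{2}$$
These are Eqs. (3) and (8) of Han et al. (2025), with the sign of the bias block reversed. Their theory takes $\rho=1$, and their experiments tune ρ over $\{0.5,1,\dots,10\}$.

The true coefficient $\beta^*=\beta^{*,+}-\beta^{*,-}$ has *lesion* $A=\operatorname{supp}\beta^{*,+}$ and *bias set* $B=\operatorname{supp}\beta^{*,-}$. Put $\gamma^*=\tilde D(\beta^{*,+},\beta^{*,-})$ and $S=\operatorname{supp}\gamma^*$. A run is **path consistent** if, for some $T$,
$$\operatorname{supp}\gamma(t)\subseteq S\ \text{ for all }t\le T,\qquad \operatorname{sign}\gamma(T)=\operatorname{sign}\gamma^* .$$

**Notations.** The set $\partial A$ consists of the edges leaving $A$, oriented outward. For $x\notin A$, $b_x$ is the number of neighbors of $x$ in $A$. A shape $K\subset\mathbb R^d$ at scale $L$ gives the lesion $A_L=LK\cap\mathbb Z^d$. A set $A$ is *lattice convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^d$.

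**Definition 3.1.** A finite nonempty set $A\subset\mathbb Z^d$ is **selectable at ρ** if, on boxes containing arbitrarily large neighborhoods of $A$, Heter-ISS is path consistent for some ν, some loss and some $\beta^*$ with lesion $A$.

An **error at time $t$** is one of the following:

- a voxel outside $A$ at which $\gamma^I(s)\ne0$ for some $s\le t$;
- an edge with both ends outside $A$ at which $\gamma^D(s)\ne0$ for some $s\le t$;
- an edge of $\partial A$ at which $\gamma^D(t)\le0$.

A path consistent run has no error at time $T$.

### 3.1 A Conservation Law and the Exterior System

**Proposition 3.2.** *Heter-ISS satisfies*
$$v^I+\rho D^\top v^D+v^P=0. \tag{3}$$
*Set $c=2$ for Heter-ISS. For a step of Heter-LBI, take any $c\ge2+\|u+w+\gamma^P\|_\infty/\kappa$. At that time or step, there is a function ψ with*
$$\psi_x\le c, \tag{4a}$$
$$\rho|\psi_x-\psi_{x'}|\le1\quad\text{for all }x'\sim x,\ x'\notin A, \tag{4b}$$
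$$\psi_x+\rho^2\sum_{x'\sim x,\ x'\notin A}(\psi_x-\psi_{x'})\ \ge\ \rho\, b_x \tag{4c}$$
*at every $x\in V\setminus A$ that is neither an error nor an end of one.*

*Remark 3.3.* The proof is in Appx. 1. We call $c$ the *level*. It can be taken close to 2 when κ is large relative to the iterates. Inequality (4c) comes from the constraint on the dual of $w$, so it has no counterpart in the method of Sun et al. (2017), which has no separate bias variable.

System (4) involves neither the loss nor ν. Three questions remain. **i)** Along which flat boundaries can it be solved? **ii)** What does this imply for curved lesions? **iii)** Are the shapes that pass the test actually selected?

## 4 THEORETICAL ANALYSIS

Sections 4.1–4.3 answer these questions in order. Section 4.4 compares the answers with the unsplit flow.

### 4.1 Flat Boundaries

Fix $\rho,c>0$. A possibly infinite set $A\subset\mathbb Z^d$ is *admissible* if (4) has a solution on all of $\mathbb Z^d\setminus A$. A direction $\omega\ne0$ is *admissible* if all the half-spaces
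$$H_\omega(k)=\{x\in\mathbb Z^d:\langle\omega,x\rangle+k<0\},\qquad k\in\mathbb R,$$
are admissible.

**Proposition 4.1.** *Let ω be admissible and put $a_i=|\langle\omega,e_i\rangle|$.*

1. *For every $j$,*
$$\rho\sum_{i=1}^q a_i\,(a_j-a_i)_+\ \le\ 2c\,a_j^2 .$$
2. *If $m$ of the $a_i$ equal 1 and another equals 2, then $\rho m\le3c$.*
3. *If $m$ of the $a_i$ equal 1 and the rest vanish, then $\rho(m-c^2)\le c$.*

The proof is in Appx. 3. Letting $\rho\to\infty$ with $c=2$ in items 1 and 3 leads to the following notion.

**Definition 4.2.** A direction ω is a **crystal direction** if the nonzero numbers among $|\langle\omega,e_1\rangle|,\dots,|\langle\omega,e_q\rangle|$ are all equal and there are at most four of them.

### 4.2 Smooth Lesions

**Theorem 4.3 (Errors on smooth lesions).** *Let $K$ be the closure of a bounded $C^1$ domain. Suppose some direction is inadmissible for $(\rho,c)$. Then there are $\varepsilon,L_0>0$, depending only on $K,\rho,c$ and the adjacency, with the following property.*

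*Let the lesion be $A_L$ with $L\ge L_0$, and let $V$ contain all lattice points within distance $L$ of $LK$. Then, for every loss and every ν, Heter-ISS and Heter-LBI have at least $\varepsilon L^{d-1}$ errors at every time or step of level $c$.*

*The hypothesis holds on the standard grid if $\rho>3c/(d-1)$. It holds for the 26-neighborhood in $\mathbb Z^3$ if $\rho(9-c^2)>c$. For three-dimensional Heter-ISS, these conditions read $\rho>3$ and $\rho>2/5$.*

*Remark 4.4.* For these lesions, no increase in ν, sample size or signal strength restores path consistency. Particular designs fail at smaller weights. On the standard grid in $\mathbb Z^3$, take $\ell(\beta)=\frac12\|\beta-\beta^*\|_2^2$ and $B=\emptyset$. Heter-ISS is then path inconsistent on $A_L$, for large $L$, whenever $\rho>(1+2\nu)/(2+\nu)$. This includes $\rho=1$ throughout the range $0<\nu<1$ recommended by Han et al. (2025). The theorem and this remark are proved in Appx. 4.

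### 4.3 The Selectable Convex Shapes

**Theorem 4.5 (Classification).** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. The following are equivalent.*

1. *For every $\rho>0$, every nonempty $A_L$ is selectable.*
2. *There are arbitrarily large ρ at which $A_L$ is selectable for arbitrarily large $L$.*
3. *$K$ is a polytope, and all its facet normals are crystal directions.*

*In this case selection is stable under noise. Fix $\rho,\nu,h>0$ and a nonempty $A_L$. Let $V$ contain a large enough neighborhood of $A_L$, let $\beta^{*,+}=h1_{A_L}$, and let $\beta^{*,-}\ne0$ be supported far enough from $A_L$. Then there is a matrix $Q\succ0$ such that Heter-ISS with the loss $\frac1{2n}\|Y-X\beta\|_2^2$ is path consistent whenever $(X^\top X/n,\ X^\top Y/n)$ is close enough to $(Q,\ Q\beta^*)$.*

*Remark 4.6.* In a Gaussian linear model with independent $N(0,Q)$ rows, the last condition holds with probability tending to one as $n\to\infty$. For the usual adjacencies, Definition 4.2 gives the following list.

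| Adjacency | Crystal directions | Convex shapes in Theorem 4.5 |
|---|---|---|
| $\mathbb Z^2$, 4 neighbors | axes and diagonals | polygons with side directions at multiples of 45° |
| $\mathbb Z^2$, 8 neighbors | axes | axis-parallel rectangles |
| $\mathbb Z^3$, 6 neighbors | $\{0,\pm1\}^3\setminus\{0\}$ | polytopes with facet normals among these 26 |
| $\mathbb Z^3$, 18 or 26 neighbors | none | none |

For balls we can also locate the scale at which selection breaks down.

**Theorem 4.7 (Critical radius).** *Consider the standard grid with $d\in\{2,3\}$. There is an absolute constant $\rho_0$ such that, for $\rho\ge\rho_0$, the ball $\{x\in\mathbb Z^d:\|x\|_2\le L\}$ is selectable if $L\le\rho/10$ and is not selectable if $L>60\rho$.*

Both theorems are proved in Appx. 6, using the construction of Appx. 5.

### 4.4 The Flow without Splitting

Let $J(u)=\|u\|_1+\rho\|Du\|_1$ and $J_0(w)=\|w\|_1$ on nonnegative vectors, both infinite elsewhere. For the orthogonal design, the unsplit flow is
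$$\dot R=Y-(u-w),\qquad R\in\partial J(u),\qquad -R\in\partial J_0(w),\qquad R(0)=0. \tag{5}$$

**Proposition 4.8.** *Let $A\ne\emptyset$ be lattice convex. Suppose $V$ contains $x\pm Ne_i$ for all $x\in A$ and all $i$, for some integer $N>2q\rho$. Let $\beta^{*,+}=h1_A$, let $\beta^{*,-}\ge h$ on $B$, and let $\|Y-\beta^*\|_\infty\le\epsilon$. Assume*
$$T:=\frac{4(1+q\rho)(1+\log|A|)}{h}<\frac1{2\epsilon}.$$
*Then every solution of (5) has $\operatorname{supp}u\subseteq A$ and $\operatorname{supp}w\subseteq B$ for almost all $t<1/(2\epsilon)$. Both inclusions are equalities for almost all $t\in(T,1/(2\epsilon))$.*

The proof is in Appx. 7. Thus the same penalty, used without splitting, finds any convex lesion at any weight and makes none of the errors of Definition 3.1.

## 5 CONCLUSIONS

Combining a separate bias variable with variable splitting restricts the geometry of what can be selected. Above a moderate TV weight, no data make Heter-ISS path consistent on a large smooth lesion. The convex shapes that survive at all scales and weights are exactly the polytopes with crystal facets.

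**Limitations and Future work.** The errors concern the path γ. They may be transient, and the graph projection of Han et al. (2025) may remove some of them, so our results do not bear on reported prediction accuracy. The thresholds in Theorem 4.3 are not claimed to be optimal, and its $L_0$ is not explicit. The covariance in Theorem 4.5 is tailored to the signal. Determining the selectable shapes for a prescribed design remains open.

---

# Supplementary Materials

## 1 PROOF OF PROP. 3.2

The loss cancels when the gradients in $u$ and $w$ are added:
$$\nabla_u\ell_\nu+\nabla_w\ell_\nu+\nabla_{\gamma^I}\ell_\nu+\rho D^\top\nabla_{\gamma^D}\ell_\nu+\nabla_{\gamma^P}\ell_\nu=0 .$$
Integrating along (1) gives (3). Summing along (2) gives
$$z^I+\rho D^\top z^D+z^P+(u+w)/\kappa=0. \tag{6}$$

For Heter-ISS, put $U=\nu^{-1}\int_0^tu$. Let $x\notin A$ be untouched by errors. Then:

- $v^I_x=U_x\le1$;
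- $v^D_{xx'}=\rho(U_x-U_{x'})\in[-1,1]$ for each neighbor $x'\notin A$;
- $v^D_{xx'}=-1$ for each neighbor $x'\in A$.

Since $v^P_x\le1$, Eq. (3) shows that $\psi=U+1$ satisfies (4) at $x$ with $c=2$.

For Heter-LBI at step $k$, put $U=(\alpha/\nu)\sum_{j<k}u_j$. We have $z-\gamma/\kappa\in\partial f(\gamma)$. So the first two relations hold for $z$, the third becomes $z^D_{xx'}\le-1$, and $z_x^P\le1+\gamma^P_x/\kappa$. By (6), $\psi=U+c-1$ satisfies (4) at $x$. ∎

## 2 SUPPORTING LEMMAS

Convergence of subsets of $\mathbb Z^d$ means pointwise convergence of indicators. Every sequence has a convergent subsequence, and limits of lattice convex sets are lattice convex. Admissibility is invariant under lattice translations.

**Lemma 2.1.**

1. *Suppose $A_n\to A$ and $\psi_n$ satisfies (4) for $A_n$ at all points outside $A_n$ in balls that exhaust $\mathbb Z^d$. Then a subsequence of $\psi_n$ converges to a solution for $A$.*
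2. *An admissible set $A$ has a pointwise smallest solution $\psi^A$. The map $A\mapsto\psi^A_0$ is lower semicontinuous on admissible sets that omit the origin.*

*Proof.* Wherever (4) holds, we have $-2q\rho\le\psi_x\le c$. A diagonal argument gives item 1.

For item 2, take the pointwise infimum of all solutions. It inherits (4a) and (4b). Condition (4c) bounds $\psi_x$ below by an increasing function of the neighboring values, so it is inherited too. Semicontinuity follows from item 1 and minimality. ∎

**Lemma 2.2.** *Let $A$ be admissible, and suppose that, within $\mathbb Z^d$,*
$$\{\langle\omega,x\rangle<\theta\}\subseteq A\subseteq\{\langle\omega,x\rangle\le\theta\}. \tag{7}$$
*If $A$ is lattice convex, or if the entries of ω are rationally independent, then ω is admissible. Moreover, the admissible unit directions form a closed set.*

*Proof.* We first show that one of the two half-spaces in (7) is admissible. Let $P=\{x\in\mathbb Z^d:\langle\omega,x\rangle=\theta\}$. The claim is clear if $A\cap P$ is empty or equals $P$. This covers rationally independent entries, for which $|P|\le1$.

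Otherwise $A$ is lattice convex, and we pick $x_0\in P\setminus A$. Separation in the affine hull of $P$ gives a linear functional λ, nonconstant on $P$, with $\lambda\le\lambda(x_0)$ on $A\cap P$. Choose $s\in P-P$ with $\lambda(s)>0$. The translates $A-ns$ converge to the open half-space, which is admissible by Lemma 2.1.

If the group $\langle\omega,\mathbb Z^d\rangle$ is discrete, every $H_\omega(k)$ is a translate of the admissible half-space. If it is dense, take translates whose thresholds increase strictly to $-k$; they converge to $H_\omega(k)$. Hence ω is admissible.

Finally, let admissible unit directions $\omega_n$ tend to ω. A subsequential limit of $H_{\omega_n}(0)$ is admissible, lattice convex, and satisfies (7) with $\theta=0$. So ω is admissible. ∎

## 3 PROOF OF PROP. 4.1

We reduce to one dimension by passing to smallest solutions. This is Perron's device, used in a similar way for plane-like minimizers by Caffarelli and de la Llave (2001).

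For $k\ge0$, let $g(k)=\psi_0^{H_\omega(k)}$. By Lemma 2.1, $g$ is bounded and Borel, and $g\le c$. Since $H_\omega(k)-x=H_\omega(k+\langle\omega,x\rangle)$, we have
$$\psi_x^{H_\omega(k)}=g(k+\langle\omega,x\rangle).$$
Define the unused edge capacity
$$\delta_i(k)=1-\rho\,[g(k)-g(k+a_i)]\quad(k\ge0),\qquad \delta_i(k)=0\quad(k<0).$$
By (4b), $\delta_i\ge0$.

Consider (4c) at the origin. The neighbor at height $k+a_i$ contributes $\rho(1-\delta_i(k))$. The neighbor at height $k-a_i$ contributes $-\rho(1-\delta_i(k-a_i))$, whether or not it lies in the half-space. Hence
$$\rho\sum_i\,[\delta_i(k)-\delta_i(k-a_i)]\le g(k). \tag{8}$$
Integrating over $[0,h]$ gives
$$\rho\sum_i\int_{h-a_i}^h\delta_i\ \le\ ch\qquad(h\ge0). \tag{9}$$

Thus the edges near the boundary are almost saturated in every direction that crosses it. Because the flux is a gradient, this is possible only in special orientations. With $G(h)=\int_0^hg$,
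$$\int_0^{a_j}(1-\delta_i)=\rho\,[G(a_i)+G(a_j)-G(a_i+a_j)]=\int_0^{a_i}(1-\delta_j)\le a_i .$$
Therefore
$$\int_0^{a_j}\delta_i\ \ge\ a_j-a_i. \tag{10}$$

*Item 1.* Integrate (9) over $h\in[0,2a_j]$. The right side gives $2ca_j^2$. If $a_i<a_j$ and $k\in[0,a_j]$, then $\delta_i(k)$ is counted for all $h\in[k,k+a_i]\subset[0,2a_j]$. The left side is thus at least $\rho\sum_{a_i<a_j}a_i\int_0^{a_j}\delta_i$. Apply (10).

*Item 2.* Add (9) at $h=1$ and $h=2$. By (10), each index with $a_i=1$ contributes $\rho\int_0^2\delta_i\ge\rho$.

*Item 3.* At integers, (8) reads
$$g(0)+m\rho^2[g(0)-g(1)]\ge m\rho,$$
$$g(k)+m\rho^2[2g(k)-g(k-1)-g(k+1)]\ge0\qquad(k\ge1).$$
Let $r\in(0,1)$ solve $m\rho^2(1-r)^2=r$. Multiply the $k$-th inequality by $r^k$ and sum. The coefficient of $g(k)$ vanishes for $k\ge1$, and that of $g(0)$ is $1/(1-r)$. So
$$c\ge g(0)\ge m\rho(1-r)=\sqrt{mr}.$$
It follows that $\rho(m-c^2)\le\rho(m-mr)\le c$. ∎

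## 4 PROOF OF THEOREM 4.3 AND REMARK 4.4

By Lemma 2.2, the inadmissible unit directions form a nonempty open set. Choose one, ω, with rationally independent entries. A maximizer $x_0$ of $\langle\omega,\cdot\rangle$ over $K$ has outer normal ω.

**Claim.** *There is an $N$ such that, for all $L\ge N$ and all $x\in\partial K$ with $\|x-x_0\|_2\le1/N$, no function satisfies (4) at every voxel outside $A_L$ within distance $N$ of $Lx$.*

Suppose not, and take a counterexample $(L_N,x_N)$ for each $N$. Let $z_N$ be a lattice point nearest to $L_Nx_N$. Along a subsequence, $L_Nx_N-z_N\to\zeta$ and $A_{L_N}-z_N\to A$. Since $\partial K$ is $C^1$ and $x_N\to x_0$, the limit satisfies (7) with $\theta=\langle\omega,\zeta\rangle$. It is admissible by Lemma 2.1. Lemma 2.2 then makes ω admissible, a contradiction.

For large $L$, the dilated patch $L\{x\in\partial K:\|x-x_0\|_2\le1/N\}$ contains at least $\varepsilon L^{d-1}$ points at mutual distances greater than $2N+\max_i\|e_i\|_2$. The voxels within distance $N$ of these points, and their neighbors, lie in $V$. By the claim and Prop. 3.2, each of these balls is touched by an error. No error touches two of them. This proves the bound.

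The explicit conditions follow from Prop. 4.1. On the standard grid, use item 2 with $\omega=(1,\dots,1,2)$ and $m=d-1$. For the 26-neighborhood, use item 3 with $\omega=(1,0,0)$ and $m=9$. ∎

For Remark 4.4, suppose the run is path consistent. Outside $A_L$, stationarity in $w$ gives $w/\nu=u-w$, so $v^P=\frac{\nu}{1+\nu}U$. Put $a=(1+2\nu)/(1+\nu)$. As in Appx. 1, $\psi=\sqrt a\,U$ solves (4) with $(\rho,c)$ replaced by $(\rho/\sqrt a,\sqrt a)$. By item 3, the direction $(1,1,1)$ is inadmissible for these parameters if $\rho(3-a)>a$, that is, if $\rho>(1+2\nu)/(2+\nu)$. The claim gives a contradiction for large $L$. ∎

## 5 CONSTRUCTION OF CONSISTENT PATHS

Write $\mathcal M=I+\rho^2D^\top D$. A *barrier* for a finite nonempty set $A$ is a positive function φ on $\mathbb Z^d$, tending to zero at infinity, such that:

- **(B1)** $\mathcal M\varphi\ge0$.
- **(B2)** $\rho|D\varphi|\le1$ on all edges, and $\rho D\varphi=1$ on $\partial A$.
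- **(B3)** $\varphi<2$ outside $A$. On $A$, either **(I)** $1<\varphi<2$, or **(II)** φ is a constant greater than 2.

Property (B1) is preserved by finite minima.

**Lemma 5.1.** *If $A$ has a barrier, then the stability statement of Theorem 4.5 holds for $A$. In particular, $A$ is selectable.*

*Proof.* We prescribe a dual path with two linear pieces, and then find a design that produces it.

**Step 1: strict inequalities.** For small $\eta>0$, let
$$\psi=(1-\eta)\varphi+(\eta/\rho)1_A+4q\rho\eta .$$
Then ψ satisfies (B2) and (B3), with $\rho|D\psi|<1$ off $\partial A$. Since $\mathcal M1_A\ge-2q\rho^2$, we also have $\mathcal M\psi\ge2q\rho\eta$. Take η small enough that $4q\rho\eta<1/\rho$.

From now on $\mathcal M$ is the operator of the box $V$. Because $\varphi\to0$, we still have $\mathcal M\psi>0$ when $V$ is large enough. If $B$ is far enough from $A$, then $B$ and its neighbors avoid $A$, and $\psi<1/\rho$ there.

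Replace ψ on $B$ by the solution of $\mathcal M\psi=0$ on $B$, keeping the other values. By the maximum principle, the new values lie between zero and the old ones. So (B2), its strict form off $\partial A$, and (B3) persist. Now $\mathcal M\psi=0$ on $B$ and $\mathcal M\psi>0$ off $B$.

**Step 2: two dual points.** For a function χ on $V$, put
$$v[\chi]=\tilde D(\chi-1,\ 1-\mathcal M\chi).$$
This vector satisfies (3). Define $v_2$ by:

- $v_2^I=1$ on $A$, and $v_2^I=\psi-1$ elsewhere;
- $v_2^D=0$ on edges inside $A$, and $v_2^D=\rho D\psi$ elsewhere;
- $v_2^P=-v_2^I-\rho D^\top v_2^D$.

Then $v_2^P\le-1$ on $A$ and $v_2^P=1-\mathcal M\psi$ outside $A$.

In case (I), put $v_1=v[\psi]$ and $U'=(2-\psi)1_A$. In case (II), put $\lambda=2/\psi|_A\in(0,1)$, $v_1=v[\lambda\psi]$ and $U'=(1-\lambda)\psi$. Let
$$\Gamma=\tilde D(U',\,v_2^P-v_1^P)-(v_2-v_1).$$
In case (I), Γ equals $\rho(2-\psi_x)>0$ on each edge leaving $A$ from $x$, and vanishes elsewhere. In case (II), it equals $\psi-2>0$ on the $I$-coordinates of $A$, and vanishes elsewhere.

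The set $S$ consists of $A$, $\partial A$ and $B$ in the three blocks, and $\gamma^*>0$ on $S$. In both cases:

- **(a)** $v_1$ and $v_2$ satisfy (3). Both $v_1$ and $v_2-v_1+\Gamma$ lie in the range of $\tilde D$.
- **(b)** Off $S$, both points satisfy the constraints $v^I\le1$, $|v^D|\le1$, $v^P\le1$ strictly.
- **(c)** On $S$, $0<v_1\le v_2=1$, with $v_1<1$ somewhere. Also $v_1=1$ on $\operatorname{supp}\Gamma$ and on the $P$-coordinates of $B$.

**Step 3: the design.** Put
$$s_0=\|\beta^{*,-}\|_1,\qquad s_1=\langle\gamma^*,v_1\rangle,\qquad s_2=\langle\gamma^*,v_2-v_1\rangle .$$
By (c), $s_1>s_0>0$ and $s_2>0$. For large τ, set
$$\gamma_1=0,\qquad \gamma_2=\frac\nu\tau\Gamma+(0,0,\beta^{*,-}),\qquad T_1=\frac{\tau\langle\gamma^*-\gamma_2,v_1\rangle}{s_2}>0,$$
$$p_1=v_1/T_1,\qquad p_2=(v_2-v_1)/\tau .$$
By (a), there are $u_j,w_j$ with $\tilde D(u_j,w_j)=\gamma_j+\nu p_j$. Let $\xi_j=\beta^*-(u_j-w_j)$ and $\zeta_j=-p_j^P$.

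Any $p$ satisfying (3) has $\langle\tilde D(u,w),p\rangle=\langle u-w,-p^P\rangle$. Hence
$$W_{jk}:=\langle\xi_j,\zeta_k\rangle=\langle\gamma^*-\gamma_j,p_k\rangle-\nu\langle p_j,p_k\rangle .$$
The choice of $T_1$ makes $W$ symmetric. By (c), $\langle\gamma_2,p_2\rangle=0$. Therefore, as $\tau\to\infty$,
$$\frac{\tau}{s_2}W\ \longrightarrow\ \begin{pmatrix}s_1/(s_1-s_0)&1\\1&1\end{pmatrix}\succ0 .$$

Fix τ with $W\succ0$. Let $Z=(\zeta_1,\zeta_2)$, and let Π be the orthogonal projection onto $\{\xi_1,\xi_2\}^\perp$. As in multi-secant quasi-Newton updates (Schnabel, 1983), set
$$Q=ZW^{-1}Z^\top+\Pi .$$
Then $Q\xi_j=\zeta_j$. A null vector of $Q$ lies in the span of $\xi_1,\xi_2$ and is killed by $Z^\top$, so it is zero. Thus $Q\succ0$.

Take $\ell(\beta)=\frac12(\beta-\beta^*)^\top Q(\beta-\beta^*)$, and consider the following path.

| Time | $(u,w,\gamma)$ | $v$ |
|---|---|---|
| $[0,T_1)$ | $(u_1,w_1,0)$ | linear from $0$ to $v_1$ |
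| $[T_1,T_1+\tau)$ | $(u_2,w_2,\gamma_2)$ | linear from $v_1$ to $v_2$ |
| $[T_1+\tau,\infty)$ | $(\beta^{*,+},\beta^{*,-},\gamma^*)$ | $v_2$ |

The equation for $\dot v$ holds by the definition of $u_j,w_j$. The identity $\nabla\ell(u_j-w_j)=p_j^P$ is stationarity in $w$, and (3) then gives stationarity in $u$. The inclusion $v\in\partial f(\gamma)$ follows from (b) and (c). So the path solves (1), and its dual constraints off $S$ hold with a uniform margin.

**Step 4: stability.** Hats denote quantities for data near $(Q,Q\beta^*)$. Minimizing out $(u,w)$ turns (1) into
$$\dot v=\hat\mu-\hat\Sigma\gamma,\qquad v\in\partial f(\gamma),$$
where $\hat\mu$ and $\hat\Sigma\succeq0$ depend continuously on the data. The dual path is unique. Indeed, for two solutions, $\frac12\|\int_0^t(\gamma-\gamma')\|^2_{\hat\Sigma}$ has derivative $-\langle v-v',\gamma-\gamma'\rangle\le0$.

For the unperturbed data, $\mu=\Sigma\gamma^*$ and $\Sigma_{SS}\succ0$. To see the latter, note that a null vector of Σ has the form $\tilde D(u,u)$. If it is supported on $S$, then $u$ is supported on $A\cap B=\emptyset$.

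Put $\hat G=\hat\Sigma_{SS}^{-1}$ and $\hat\gamma^o=\hat G\hat\mu_S$. Following Osher et al. (2016), consider the flow restricted to $S$:
$$\hat G\dot{\hat v}_S=\hat\gamma^o-\hat\gamma_S,\qquad \hat v_S\in\partial f_S(\hat\gamma_S),\qquad \hat v_S(0)=0 .$$
This is the gradient flow of a closed convex function in the metric $\hat G$. It therefore has a Lipschitz solution with right-continuous right derivative (Brézis, 1973, Theorem 3.1). Monotonicity of $\partial f_S$ gives
$$\tfrac12\tfrac{d}{dt}\|\hat v_S-v_S\|_{\hat G}^2\le\big\langle\hat\gamma^o-\gamma^*_S+(G-\hat G)\dot v_S,\ \hat v_S-v_S\big\rangle,$$
$$\tfrac12\tfrac{d}{dt}\|\mathbf 1-\hat v_S\|_{\hat G}^2\le-\big(\min_i\hat\gamma^o_i\big)\,\|\mathbf 1-\hat v_S\|_1 .$$
By the second inequality, there is one time $T$ such that, for all nearby data, $\hat v_S=\mathbf 1$ and $\hat\gamma_S=\hat\gamma^o>0$ from $T$ onward. By the first, $\hat v_S\to v_S$ uniformly on $[0,T]$ as the perturbation vanishes.

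Extend $\hat\gamma$ by zero off $S$. The remaining dual coordinates are
$$\hat v_{S^c}(t)=\hat\Sigma_{S^cS}\hat G\hat v_S(t)+t\,(\hat\mu_{S^c}-\hat\Sigma_{S^cS}\hat\gamma^o),$$
and they also converge uniformly on $[0,T]$. For nearby data they satisfy their constraints strictly, so the extension solves (1) on $[0,T]$. Since the dual path is unique, every solution is path consistent. ∎

## 6 PROOF OF THEOREMS 4.5 AND 4.7

**Theorem 4.5.** Item 1 clearly implies item 2.

*Item 2 implies item 3.* Let $x_0\in\partial K$ have a unique outer unit normal ω. Fix ρ as in item 2, with $A_{L_n}$ selectable and $L_n\to\infty$. Translate $A_{L_n}$ so that a lattice point nearest to $L_nx_0$ moves to the origin, and pass to a convergent subsequence.

The sets $L(K-x_0)$ increase with $L$, and their interiors exhaust $\{\langle\omega,x\rangle<0\}$. Hence the limit satisfies (7) for some θ. It is lattice convex, and it is admissible with $c=2$ by Prop. 3.2 and Lemma 2.1. By Lemma 2.2, ω is admissible.

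This holds for arbitrarily large ρ. Item 1 of Prop. 4.1 forces all nonzero $a_i$ to be equal, and item 3 forces their number to be at most 4. So ω is a crystal direction.

Every crystal direction is a multiple of a vector in $\{0,\pm1\}^d$, so there are finitely many. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at boundary points with a unique normal (Rockafellar, 1970, Theorem 18.8). Thus $K$ is a polytope with crystal facets.

*Item 3 implies item 1 and stability.* Scale each facet normal ω so that $\langle\omega,e_i\rangle\in\{0,\pm1\}$ for all $i$. Let $m_\omega\le4$ be the number of nonzero values. For suitable integers $h_\omega$,
$$A_L=\{x:k(x)=0\},\qquad k(x)=\max\Big(0,\ \max_\omega\,(\langle\omega,x\rangle-h_\omega)\Big).$$
The function $k$ is integer valued, changes by at most 1 along an edge, and tends to infinity. Let $r\in(0,1)$ solve $4\rho^2(1-r)^2=r$, and put
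$$\varphi(x)=2r^{\,k(x)-1/2}.$$
This is the minimum of a positive constant and the functions $\varphi_\omega=2r^{\langle\omega,x\rangle-h_\omega-1/2}$. These satisfy $\mathcal M\varphi_\omega=(1-m_\omega/4)\varphi_\omega\ge0$, which gives (B1).

The drop of φ across $\partial A_L$ is $2(1-r)/\sqrt r=1/\rho$, and all other drops are smaller. This is (B2). Finally, $\varphi=2/\sqrt r>2$ on $A_L$ and $\varphi\le2\sqrt r<2$ elsewhere. So φ is a barrier of type (II), and Lemma 5.1 applies. ∎

**Theorem 4.7.** Let $A$ be the ball of radius $L$.

*Small balls.* Let $L\le\rho/10$ and $N=\lfloor\sqrt dL\rfloor+1$. Let $r\in(0,1)$ solve $d\rho^2(1-r)^2=r$. On the integers, define
$$F(k)=\sqrt{dr}+\frac{N-k}\rho\quad(k\le N),\qquad F(k)=\sqrt{dr}\;r^{k-N}\quad(k\ge N).$$
The two formulas also agree at $k=N-1$. Hence, for all $k$,
$$F(k)+d\rho^2[2F(k)-F(k-1)-F(k+1)]\ge0 .$$
So $\varphi(x)=F(\|x\|_1)=\min_{\omega\in\{\pm1\}^d}F(\langle\omega,x\rangle)$ satisfies (B1).

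Along an edge of $\partial A$, the norm $\|x\|_1$ rises by one and stays at most $N$. All drops of $F$ are at most $1/\rho$, so (B2) holds. For large ρ, we have $\varphi\le1.1\sqrt3+1/\rho<2$ everywhere and $\varphi\ge\sqrt{dr}>1$ on $A$. Thus φ is a barrier of type (I), and Lemma 5.1 applies.

*Large balls.* Suppose $L>60\rho$ and $A$ is selectable. Then some ψ solves (4) with $c=2$ on all of $V\setminus A$. Evaluating (4c) at a minimizer shows that $0\le\psi\le2$.

On the sphere of radius $L+2$, take the arc of directions $(1,\dots,1,s)$ with $s$ going from 2 to 1. Follow it within distance $\sqrt d$ by a lattice path of $O(L)$ steps. For large $L$, every vertex $z$ of this path satisfies
$$L<\|z\|_2<L+4,\qquad \min_iz_i\ge L/3 .$$
Between the ends of the path, $\sum_iz_i$ increases by
$$\Big(\sqrt d-\frac{d+1}{\sqrt{d+3}}\Big)L-O(1)\ \ge\ \frac L{15}.$$

Fix such a vertex $z$, and let $E=\{x\notin A:0\le x\le z\}$, with coordinatewise inequalities. For $x\in E$,
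$$\tfrac L3\|z-x\|_1\le\|z\|_2^2-\|x\|_2^2\le9L .$$
Hence $|E|\le28^d$, and the points of $E$ have positive coordinates. In particular, $x+e_i\notin A$ and $x-e_i\in A\cup E$ for $x\in E$.

Put $\delta_i(x)=1-\rho(\psi_x-\psi_{x+e_i})\ge0$ on $E$, and $\delta_i=0$ on $A$. As in (8), condition (4c) gives
$$\rho\sum_i[\delta_i(x)-\delta_i(x-e_i)]\le2\qquad(x\in E).$$
Sum over $E$. After telescoping, only nonnegative terms remain, and they include each $\delta_i(z)$. So $0\le\delta_i(z)\le2\cdot28^d/\rho$.

Now $\delta_i(z)$ is the increment of $\rho\psi_x+\sum_jx_j$ from $z$ to $z+e_i$. Summing along the path and using $0\le\psi\le2$ gives
$$\frac L{15}-2\rho\le\frac{CL}\rho$$
for an absolute constant $C$. For $\rho\ge30C$ this forces $L\le60\rho$, a contradiction. ∎

## 7 PROOF OF PROP. 4.8

Write $R(C)=\sum_{x\in C}R_x$ and $\Phi(C)=|C|+\rho|\partial C|$. By the coarea formula, $R\in\partial J(u)$ implies $R(C)\le\Phi(C)$ for all $C\subseteq V$. Equality holds for each level set $\{u>\theta\}$ with $\theta\ge0$. Call a set with equality *tight*. At any time $t>0$ where $R$ is differentiable, every tight set has $\dot R(C)=0$. Also $R\ge-1$, with equality wherever $w>0$. The assumption on $T$ gives $\epsilon<h/2$.

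**No false positives.** Each lattice line in direction $e_i$ meets $A$ in an interval. So a run of $C$ on this line produces at most one run of $C\cap A$. A boundary edge can be gained only at an end where the run reaches the border of $V$, and such an end contains $N$ voxels of $C\setminus A$. Hence
$$|\partial(C\cap A)|\le|\partial C|+\frac qN|C\setminus A| .$$
For a tight set $C\not\subseteq A$, this gives
$$R(C\setminus A)\ge\Phi(C)-\Phi(C\cap A)>\tfrac12|C\setminus A|. \tag{11}$$

Let $t_1$ be the first time at which $R_x=1/2$ for some $x\notin A$, or $R_x=-1$ for some $x\notin B$. Before $t_1$, we have $\operatorname{supp}w\subseteq B$, and (11) gives $\operatorname{supp}u\subseteq A$.

If $u\neq0$, its top level set is tight, so $\max u$ is an average of $Y$ over a subset of $A$. Thus $u\le h+\epsilon$. For almost all $t<t_1$, it follows that:

- $\dot R_x\ge-2\epsilon$ on $A$;
- $R_x=\max(tY_x,-1)$ on $B$;
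- $|\dot R_x|\le\epsilon$ elsewhere.

Therefore $t_1\ge1/(2\epsilon)$. On $B$, we have $w_x=-Y_x>0$ once $t>2/h$.

**Recovery of the lesion.** We use a differential inequality in the manner of Osher et al. (2016). Put $\Delta=\Phi(A)-R(A)\ge0$, $C=\operatorname{supp}u$ and $\Lambda=2+2q\rho$. Since $C$ is tight and $R\ge-1$,
$$\Delta=\Phi(A)-\Phi(C)-R(A\setminus C)\le\Lambda|A\setminus C|,\qquad \dot\Delta=-\sum_{x\in A\setminus C}Y_x\le-\frac h2|A\setminus C| .$$
So $\dot\Delta\le-\frac h2\max(1,\Delta/\Lambda)$ while $\Delta>0$. Since $\Delta(0)\le\Lambda|A|$, the gap reaches zero by time $2\Lambda(1+\log|A|)/h=T$. It then stays zero, and the bound on $\dot\Delta$ forces $C=A$ for almost all $t\in(T,1/(2\epsilon))$. ∎
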